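# A Dichotomy for the Regular Classes of Non-Clausal Formulas and Possibilistic Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The Horn non-clausal (Horn-NC) formulas form a polynomial class specified by a grammar. The grammar says how conjunctions, disjunctions and literal signs may be nested, and it puts no restriction on the variables. We classify all classes of ∧/∨-formulas specified in this way by a regular tree grammar, over any finite domain and any finite set of non-empty atomic relations.

*Firstly*, we prove that satisfiability in every such class is polynomial or NP-complete, according to a decidable algebraic criterion. This extends the constraint satisfaction dichotomy of Bulatov and Zhuk, on which it relies.

*Secondly*, we prove a dichotomy, with a strictly stronger decidable criterion, for inputs that may share sub-formulas.

*Thirdly*, we derive a dichotomy for the inconsistency degree of possibilistic bases. We also show that, unless P = NP, every polynomial regular class of propositional formulas is solved by trying the constant assignments and branching along boundedly many paths to Horn-NC, dual Horn-NC or Krom-NC formulas.

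Under the Exponential Time Hypothesis, the dichotomy fails once exclusive-or is admitted as a connective.

**Keywords:** *Non-Clausal; Horn; Dichotomy; Tree Grammars; Polymorphisms; Satisfiability Testing; Possibilistic Logic.*

## 1 Introduction

Knowledge is often written with freely nested connectives, whereas tractability has been studied mostly for conjunctions of clauses or constraints. For such conjunctions the boundary is known. Schaefer [19] found it in the Boolean case, and Bulatov [5] and Zhuk [21] found it for finite constraint languages over all finite domains.

For non-clausal (NC) formulas, Imaz introduced the Horn-NC class, in which each disjunction has at most one disjunct containing a positive literal. He proved it polynomial in propositional [12], regular many-valued [13] and possibilistic logic [14]. The first research objective listed in [14] is to discover further polynomial NC classes.

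The definition of Horn-NC suggests a precise form of that objective. Membership depends only on the *shape* of a formula, that is, on its syntax tree with the variables erased. The admissible shapes are generated by a finite grammar:

$$H ::= x \mid \neg x \mid H\wedge H \mid H\vee N \mid N\vee H, \qquad N ::= \neg x \mid N\wedge N \mid N\vee N. \tag{1}$$

We ask which grammars give polynomial classes. We answer this for all regular tree grammars over ∧ and ∨, with atoms over a finite domain. Restrictions on which occurrences carry the same variable, such as bounded treewidth, lie outside the question.

**Firstly,** we define the *tame* grammars. Satisfiability is polynomial for a tame grammar and NP-complete for any other (Theorem 4.4). The constraint satisfaction dichotomy, which we use as a black box, corresponds to the grammars that generate all conjunctions of atoms. The main new difficulty is hardness: a constraint placed under a disjunction can be bypassed, and the grammar may force a bypass next to every constraint.

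**Secondly,** we treat formulas represented by directed acyclic graphs (DAGs). The boundary moves, and it is given by the *strongly tame* grammars (Theorem 4.5). Both properties are decidable (Theorem 4.6).

**Thirdly,** we make the classification explicit for propositional formulas written as trees (Theorem 4.7). Apart from constant models, Horn-NC is one of only three building blocks. We also classify the computation of the inconsistency degree for regular classes of possibilistic bases (Theorem 4.9).

Two limits hold under the Exponential Time Hypothesis (ETH):

- The degree of the polynomial must, in the worst case, grow exponentially with the number of nonterminals (Proposition 4.10).
- With exclusive-or, a simple propositional grammar gives a problem that is neither polynomial nor NP-complete (Proposition 4.11).

Sections 2 and 3 give background. Section 4 defines tameness and states the results. Section 5 presents the algorithms, and Section 6 gives examples. Section 7 proves the two dichotomies. Section 8 discusses related and future work, and Section 9 concludes. Section 10 contains the remaining proofs.

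## 2 Finite-Domain Non-Clausal Logic

Fix a finite domain $D$ with $|D|\ge 2$, and a finite set $\Gamma$ of non-empty relations on $D$ of positive arity.

**Definition 2.1.** An *atom* is an expression $R(x_1,\dots,x_r)$ with $R\in\Gamma$, where variables may repeat. *NC formulas* are built from atoms with binary ∧ and ∨. We identify a formula $\varphi$ with its ordered syntax tree and write $\varphi_w$ for the sub-formula at node $w$.

Propositional negation normal form is the case $D=\{0,1\}$, $\Gamma=\{\{1\},\{0\}\}$. We call it the *propositional case*. Signed finite-valued logic is the case in which all relations are unary. Connectives of larger arity are read as nested binary ones.

**Definition 2.2.** Let $\psi$ have $r$ variable occurrences. For an $r$-tuple $\bar z$ of variables, $\psi[\bar z]$ is obtained by replacing these occurrences, from left to right, by $\bar z$. The *relation of* $\psi$, written $\mathrm{Rel}(\psi)\subseteq D^r$, is the set of models of $\psi[\bar z]$ when the variables of $\bar z$ are distinct.

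Thus $\mathrm{Rel}(\psi)$ is non-empty and depends only on the shape of $\psi$. For any $\bar z$, an assignment $h$ satisfies $\psi[\bar z]$ iff $h(\bar z)\in\mathrm{Rel}(\psi)$.

**Definition 2.3.** A *certificate* of $\varphi$ is a set $T$ of nodes that contains the root, is closed under parents, and contains both children of each of its ∧-nodes and exactly one child of each of its ∨-nodes. An assignment *satisfies* $T$ if it satisfies the atoms in $T$.

An assignment satisfies $\varphi$ iff it satisfies some certificate $T$. It then satisfies $\varphi_w$ for every $w\in T$.

**Definition 2.4.** A *$k$-branch* of $\varphi$ is a set $P$ of nodes that contains the root, is closed under parents, contains at most one child of each ∨-node, and has at most $k$ leaves (nodes with no child in $P$). The formula $\varphi|P$ is the conjunction of

- the sub-formulas at the leaves of $P$, and
- the sub-formulas at the nodes outside $P$ whose sibling is in $P$ and whose parent is an ∧-node.

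Induction from the leaves of $P$ gives $\varphi|P\models\varphi$. If $P\subseteq T$, then every assignment satisfying $T$ satisfies $\varphi|P$.

**Remark.** A DAG represents the formula obtained by unfolding it. We call its vertices *gates*. Notions defined for formulas apply to a DAG through its unfolding.

## 3 Polymorphisms and Possibilistic Bases

### 3.1 Polymorphisms

Let $p$ be the least prime greater than $|D|$, and let $[p]=\{1,\dots,p\}$. An operation $f:D^p\to D$ is *cyclic* if $f(d_1,\dots,d_p)=f(d_2,\dots,d_p,d_1)$ for all arguments. It *fixes* $d$ if $f(d,\dots,d)=d$. Operations act on tuples coordinatewise.

**Definition 3.1.** Let $R\subseteq D^r$ and let $t_1,\dots,t_p$ range over $D^r$.

- $f$ *preserves* $R$ if $f(t_1,\dots,t_p)\in R$ whenever all $t_i$ lie in $R$.
- $R$ is an *ideal* of $f$ if $f(t_1,\dots,t_p)\in R$ whenever at least one $t_i$ lies in $R$.

We apply both terms to a formula $\psi$ through $\mathrm{Rel}(\psi)$.

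A *polymorphism* of a relational structure $\mathbb A$ is an operation preserving all its relations. The problem $\mathrm{CSP}(\mathbb A)$ asks whether a conjunction of atoms over these relations is satisfiable. We use the following known results.

**Theorem 3.2.** *Let $\mathbb A$ be a finite structure with finitely many relations.*

1. *If $\mathbb A$ has a cyclic polymorphism of some arity at least 2, then $\mathrm{CSP}(\mathbb A)$ is in P* [5, 21].
2. *If, for some prime greater than its size, $\mathbb A$ has no cyclic polymorphism of that arity, then $\mathrm{CSP}(\mathbb A)$ is NP-complete* [1, 7].

We write $\mathbb A\to\mathbb B$ if there is a homomorphism from $\mathbb A$ to $\mathbb B$. Every finite $\mathbb A$ has a *core*: an induced substructure $\mathbb B$ such that $\mathbb A\to\mathbb B$ and all endomorphisms of $\mathbb B$ are bijective. The two structures have the same CSP.

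ETH is used only in Propositions 4.10 and 4.11. By [15], it provides a $\delta>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

### 3.2 Partial Inconsistency

A *possibilistic base* [11] is a list $\Sigma=\langle\varphi_1:\alpha_1\rangle,\dots,\langle\varphi_m:\alpha_m\rangle$ with rational weights $1\ge\alpha_1\ge\dots\ge\alpha_m>0$. Its *$\alpha$-cut* is the conjunction of the formulas of weight at least $\alpha$. The *inconsistency degree* $\mathrm{Inc}(\Sigma)$ is the largest weight whose cut is unsatisfiable, or 0 if there is none.

## 4 The Tame Classes

### 4.1 Definition of Tameness

**Definition 4.1.** A *grammar* $G$ has a finite set $Q$ of *sorts* (nonterminals), a start sort, and rules of the forms

$$A\to R\quad(R\in\Gamma),\qquad A\to A'\wedge A'',\qquad A\to A'\vee A''.$$

The rule $A\to R$ generates every atom with relation $R$. The class $L(G)$ consists of the formulas generated by the start sort. A formula is *parsed* if each node is labelled with the rule applied there, and hence with a sort. We put $q=|Q|$.

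Every regular tree language of shapes has such a grammar. The problem $\mathrm{SAT}(G)$ is satisfiability for formulas in $L(G)$. The problem $\mathrm{DAGSAT}(G)$ is satisfiability for DAGs whose unfolding is in $L(G)$.

Inputs can be recognized and parsed in polynomial time by computing bottom-up the sorts that generate each sub-formula. In a DAG, we make one copy of each gate for each of these sorts and fix one rule for that copy. Both problems are therefore in NP, and we assume that inputs are parsed.

**Definition 4.2.** A *slot* of a parsed formula is a pair $s=(u,v)$, where $u$ is an ∧-node and $v$ is a proper descendant of $u$ of the same sort.

- The *bottom* of $s$ is $v$. A certificate *meets* $s$ if it contains $v$.
- The *side* $\sigma_s$ is the sub-formula at the child of $u$ that is not on the path to $v$.
- A downward path is *split* if it leaves two ∨-nodes carrying the same rule, one by the left child and one by the right child. The slot $s$ is *split* if the path from $u$ to $v$ is.

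Informally, a slot is a place where the grammar can add any number of constraints of shape $\sigma_s$. At a split slot, a DAG can also add disjunctions of such constraints.

**Definition 4.3.** A *witness* for a parsed formula $\varphi$ is a triple $(a,T,f)$ such that:

1. $a$ is an assignment to the variables of $\varphi$ that satisfies the certificate $T$;
2. $f:D^p\to D$ is cyclic and fixes every value taken by $a$;
3. $f$ preserves the side of every slot met by $T$.

The witness is *strong* if, in addition, the side of every split slot met by $T$ is an ideal of $f$.

The grammar $G$ is *tame* if every satisfiable parsed formula of $L(G)$ has a witness. It is *strongly tame* if every such formula has a strong witness.

The operation $f$ may depend on the formula. It need not preserve the formula, or even its atoms.

### 4.2 The Dichotomies

**Theorem 4.4.** *If $G$ is tame, then $\mathrm{SAT}(G)$ is in P. Otherwise it is NP-complete.*

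**Theorem 4.5.** *If $G$ is strongly tame, then $\mathrm{DAGSAT}(G)$ is in P. Otherwise it is NP-complete.*

**Theorem 4.6.** *Given $D$, $\Gamma$ and $G$, it is decidable whether $G$ is tame, and whether it is strongly tame.*

Theorems 4.4 and 4.5 are proved in Section 7. The other results of this section are proved in Section 10.

### 4.3 Propositional and Possibilistic Classes

*Dual Horn-NC* formulas arise from Horn-NC formulas by complementing every literal. A propositional formula is *Krom-NC* if no ∨-node lies below another ∨-node.

**Theorem 4.7.** *In the propositional case, consider the following condition on $G$:*

> *Every satisfiable $\varphi\in L(G)$ has a constant model, or a $2^q$-branch $P$ such that $\varphi|P$ is satisfiable and is Horn-NC, dual Horn-NC or Krom-NC.*

*If the condition holds, then $\mathrm{SAT}(G)$ is in P. Otherwise it is NP-complete.*

For possibilistic bases, we let the admissible shapes depend on the position in the certainty ordering.

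**Definition 4.8.** Let $W$ be a regular set of non-empty words over $Q$. The class $\mathcal B(G,W)$ consists of the bases $\langle\varphi_1:\alpha_1\rangle,\dots,\langle\varphi_m:\alpha_m\rangle$ for which there is a word $A_1\cdots A_m\in W$ such that each $A_i$ generates $\varphi_i$.

The possibilistic Horn-NC class of [14] is given by grammar (1) and $W=H^+$.

**Theorem 4.9.** *From $G$ and $W$ one can construct a grammar $G'$ with the following property. If $G'$ is tame, then $\mathrm{Inc}$ is computable in polynomial time on $\mathcal B(G,W)$. Otherwise, deciding whether $\mathrm{Inc}(\Sigma)=1$ is coNP-complete on $\mathcal B(G,W)$. The same holds for bases of DAGs, with "strongly tame" in place of "tame".*

### 4.4 Limits of the Dichotomies

**Proposition 4.10.** *Assume ETH. There is a $c>0$ such that, for all large $q$, there is a tame propositional grammar $G$ with $q$ sorts for which $\mathrm{SAT}(G)$ cannot be solved in time $O(n^{c2^q})$.*

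**Proposition 4.11.** *Consider the formulas $\chi\wedge(C_1\oplus\dots\oplus C_r)$, where $\chi$ is a conjunction of clauses $\neg x\vee\neg y$ and each $C_i$ is a disjunction of variables. Their satisfiability is decidable in time $n^{O(\log n)}$. Under ETH it is not decidable in time $n^{o(\log n)}$, and it is neither in P nor NP-complete.*

These formulas are generated by a regular grammar over ∧, ∨ and ⊕.

## 5 The Decision Procedures

### 5.1 Formulas Preserved by an Operation

Fix a cyclic $f:D^p\to D$. The *profile* $F(\psi)$ is the family of all $K\subseteq[p]$ with the following property: for all tuples $t_1,\dots,t_p$ over $D$, if $t_i\in\mathrm{Rel}(\psi)$ for every $i\in K$, then $f(t_1,\dots,t_p)\in\mathrm{Rel}(\psi)$.

A profile is closed under supersets and under cyclic shifts of $[p]$. The operation $f$ preserves $\psi$ iff $[p]\in F(\psi)$. The formula $\psi$ is an ideal iff $F(\psi)$ contains one singleton, or equivalently all singletons.

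**Lemma 5.1.** *We have $F(\psi\wedge\chi)=F(\psi)\cap F(\chi)$ and*

$$F(\psi\vee\chi)=\{K:\ \text{for every } K'\subseteq K,\ \ K'\in F(\psi)\ \text{ or }\ K\setminus K'\in F(\chi)\}.$$

*Proof.* For ∧, the inclusion $\supseteq$ is clear. Conversely, a counterexample to $K\in F(\psi)$ becomes one for $\psi\wedge\chi$ when each $t_i$ is extended by a tuple of the non-empty relation $\mathrm{Rel}(\chi)$. The case of $\chi$ is symmetric.

For ∨, let $K$ belong to the right-hand side and let $t_i\in\mathrm{Rel}(\psi\vee\chi)$ for $i\in K$. Let $K'$ consist of the $i\in K$ for which the first part of $t_i$ lies in $\mathrm{Rel}(\psi)$. Either alternative puts $f(t_1,\dots,t_p)$ in $\mathrm{Rel}(\psi\vee\chi)$. Conversely, counterexamples to $K'\in F(\psi)$ and to $K\setminus K'\in F(\chi)$ concatenate to a counterexample to $K\in F(\psi\vee\chi)$. ∎

Profiles can therefore be computed bottom-up, also in a DAG.

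**Corollary 5.2.**

1. *A conjunction of preserved formulas is preserved.*
2. *Conjunctions and disjunctions of ideals are ideals.*
3. *If $f$ preserves the disjunction of $p$ copies of $\psi$, then $\psi$ is an ideal.*

*Proof.* Items 1 and 2 are immediate. For item 3, suppose that $F(\psi)$ contains no singleton. By induction on $k$, the set $\{1,\dots,k\}$ is not in the profile of the disjunction of $k$ copies of $\psi$. Take $k=p$. ∎

**Procedure Test$_f$.** The input is a conjunction of DAGs preserved by $f$ and of equations $x=d$, where $f$ fixes $d$. Apply the translation of Plaisted and Greenbaum [18]. That is, introduce a Boolean variable $z_w$ for each gate $w$ and impose

$$z_w\Rightarrow R(\bar x),\qquad z_w\Rightarrow z_{w'}\wedge z_{w''},\qquad\text{or}\qquad z_w\Rightarrow z_{w'}\vee z_{w''},$$

according as $w$ is the atom $R(\bar x)$, or an ∧-gate or ∨-gate with children $w',w''$. Add $z_w=1$ for the root of each DAG, and keep the equations. Solve this equisatisfiable instance by Theorem 3.2(1), which applies by Lemma 7.1.

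### 5.2 Trees

Call a node, gate or formula *bad* if $f$ does not preserve the corresponding formula.

**Procedure Solve.** Enumerate:

1. all cyclic $f:D^p\to D$;
2. all $2^q$-branches $P$ such that every bad conjunct of $\varphi|P$ is an atom at a leaf of $P$;
3. all ways of satisfying these bad atoms with values fixed by $f$.

For each choice, call Test$_f$ on the other conjuncts of $\varphi|P$ together with the chosen values. Accept if some call succeeds.

### 5.3 DAGs

A DAG may have exponentially many branches, so we treat many paths at once. The *side conjuncts* of a downward path are the sub-formulas at the off-path children of the ∧-nodes that the path leaves.

For gates $w$ and $y$, let $E_{w,y}$ express that some path from $w$ to $y$ has only side conjuncts that are both ideals and true. Put $E_{y,y}=\top$. For $w\ne y$, put

$$E_{w,y}=\begin{cases}\bot & \text{if } w \text{ is an atom},\\ E_{w',y}\vee E_{w'',y} & \text{if } w \text{ is an ∨-gate},\\ (\varphi_{w''}\wedge E_{w',y})\vee(\varphi_{w'}\wedge E_{w'',y}) & \text{if } w \text{ is an ∧-gate}.\end{cases}$$

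In the last line, a disjunct is replaced by $\bot$ if its first conjunct is not an ideal.

This is a DAG of linear size, and $E_{w,y}\wedge\varphi_y\models\varphi_w$. After constants are eliminated, $E_{w,y}$ is $\top$, $\bot$ or, by Corollary 5.2, an ideal. So it can be handled by Test$_f$.

**Procedure SolveDAG.** Maintain a list of *open* gates, initially just the root, and a *store* of conjuncts, initially empty. A move acts on an open gate $w$ in one of four ways.

- **Fork.** If $w$ is an ∧-gate, replace it by its two children.
- **Walk.** Choose a length and, for each ∨-rule, a direction. Follow a path of that length from $w$. At an ∨-gate take the chosen direction. At an ∧-gate take the unique bad child, failing if there is no unique bad child. Store the side conjuncts and replace $w$ by the last gate.
- **Skip.** Choose a gate $y$, store $E_{w,y}$, and replace $w$ by $y$.
- **Close.** Remove $w$. Store $\varphi_w$ if $w$ is not bad. If $w$ is a bad atom, store equations that satisfy it with values fixed by $f$. Fail in all other cases.

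For each cyclic $f$, try all sequences of at most $2^{q+1}(2q+2)$ moves. Accept if one of them leaves no open gate and Test$_f$ finds its store satisfiable.

## 6 Illustrative Examples

All examples are propositional, so $p=3$.

**Example 6.1 (Horn-NC).** Take grammar (1) and $f=\min$. Every Horn-NC formula is equivalent to a Horn formula [12], so $f$ preserves all sides.

A slot of sort $H$ is never split, because its path cannot enter a child of sort $N$. The side of a slot of sort $N$ has only negative literals, so it is an ideal of $\min$. Thus the grammar is strongly tame, which explains why Horn-NC stays polynomial on DAGs.

**Example 6.2 (The two criteria differ).** Let $\ell$ stand for any literal, and consider

$$A::=\ell\mid \ell\wedge A\mid A\vee A,$$

where the literal in $\ell\wedge A$ has its own sort. Every side is a literal, so $\min$ provides witnesses and the grammar is tame.

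In a DAG, a clause $\ell_1\vee\ell_2\vee\ell_3$ can be conjoined to a shared sub-formula $X$ at constant cost, as $(\ell_1\wedge X)\vee(\ell_2\wedge X)\vee(\ell_3\wedge X)$. Hence the DAG problem is NP-complete.

The grammar is indeed not strongly tame. Force $z=0$ by a top conjunct $\neg z$. Below it, nest the contexts $x\wedge(\cdot)$, $z\vee(\cdot)$, $(\cdot)\vee z$ around a final $x$. The only satisfiable certificate meets split slots with sides $\neg z$ and $x$. No operation has both $\{0\}$ and $\{1\}$ as ideals.

**Example 6.3 (The certificate must be chosen).** Consider the formulas $(x\vee\chi_1)\wedge(\neg y\vee\chi_2)$, where $\chi_1$ is a conjunction of positive 3-clauses and $\chi_2$ is a conjunction of negative 2-clauses. Satisfiability of $\chi_1\wedge\chi_2$ is NP-complete [19].

However, a satisfiable formula of this class always has a satisfiable certificate that enters at most one $\chi_i$. If $x$ and $y$ are distinct, set $x=1$ and $y=0$. If they are the same variable, every model satisfies one of the two literals. So $\max$ or $\min$ gives a witness, and the class is polynomial.

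**Example 6.4 (Bypasses).** Let $C_1$ generate positive 3-clauses and $C_2$ negative 2-clauses. Consider $A_1\wedge A_2$, where

$$A_i::=C_i\mid C_i\wedge(A_i\vee A_i).$$

Each further clause comes with a new alternative, so placing $m$ clauses along every path takes exponential size.

The class is nevertheless NP-complete. The two top clauses can force $t=1$ and $z=0$. The unwanted alternatives are then disabled by $z\vee z\vee z$ and $\neg t\vee\neg t$. Each half of the formula is controlled by a value forced in the other half. Sections 7.2 and 7.3 obtain such control for every grammar that is not tame.

## 7 Correctness of the Procedures and NP-Completeness

### 7.1 Polynomiality

**Lemma 7.1.** *For fixed $f$, Test$_f$ runs in polynomial time.*

*Proof.* Let $\mathcal F$ be the finite set of families of subsets of $[p]$ that are closed under supersets and cyclic shifts. Each $F\in\mathcal F$ defines a cyclic Boolean operation $g_F$, where $g_F(b_1,\dots,b_p)=1$ iff $\{i:b_i=1\}\in F$. Use $f$ on the original variables and $g_{F(\varphi_w)}$ on $z_w$.

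We check that these operations jointly preserve each constraint. Take $p$ tuples satisfying the implication of a gate $w$. Let $K,K',K''$ be the sets of indices at which $z_w,z_{w'},z_{w''}$ equal 1. If $K\notin F(\varphi_w)$, then $z_w$ receives 0 and the implication holds. So let $K\in F(\varphi_w)$.

- If $w$ is an atom, it is satisfied by the definition of the profile.
- If $w$ is an ∧-gate, then $K\subseteq K'\cap K''$. By Lemma 5.1, both children receive 1.
- If $w$ is an ∨-gate, then $K\setminus K'\subseteq K''$. By Lemma 5.1, $K\cap K'\in F(\varphi_{w'})$ or $K\setminus K'\in F(\varphi_{w''})$. So some child receives 1.

A root constraint $z_w=1$ is preserved because $[p]\in F(\varphi_w)$. An equation $x=d$ is preserved because $f$ fixes $d$.

Now let all variables range over $D\times\{0,1\}^{\mathcal F}$. Constraints read the first coordinate of an original variable and the coordinate $F(\varphi_w)$ of $z_w$. This gives an equisatisfiable instance over a fixed finite set of relations. These relations are preserved by the cyclic operation $f\times\prod_F g_F$, so Theorem 3.2(1) applies. ∎

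Given a witness $(a,T,f)$, define $P\subseteq T$ as follows. Start with the root. For each bad ∨-node of $P$, add its child in $T$. For each bad ∧-node of $P$, add its bad children. A *fork* is a node with two children in $P$.

**Lemma 7.2.** *The set $P$ is a $2^q$-branch, and every bad conjunct of $\varphi|P$ is an atom at a leaf of $P$.*

*Proof.* A bad ∧-node has a bad child by Corollary 5.2. Hence every bad leaf of $P$ is an atom. The conjuncts that come from nodes outside $P$ are not bad, by construction.

Suppose that a fork $u$ is a proper ancestor of a fork $v$ of the same sort. Then $(u,v)$ is a slot met by $T$. Its side is bad, because both children of $u$ are bad. This contradicts Definition 4.3. So each path in $P$ contains at most $q$ forks, and $P$ has at most $2^q$ leaves. ∎

**Proposition 7.3.** *If $G$ is tame, then Solve decides $\mathrm{SAT}(G)$ in polynomial time.*

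*Proof.* Solve is sound because $\varphi|P\models\varphi$. If $\varphi$ is satisfiable, take a witness $(a,T,f)$. The call with this $f$, the branch of Lemma 7.2 and the values of $a$ succeeds. A branch is determined by its leaves, so there are $O(n^{2^q})$ calls. ∎

**Proposition 7.4.** *If $G$ is strongly tame, then SolveDAG decides $\mathrm{DAGSAT}(G)$ in polynomial time.*

*Proof.* Each move has $O(n)$ variants, and the number of moves is bounded. So the running time is polynomial. After each move, the conjunction of the store and the open gates entails the previous such conjunction. This gives soundness.

For completeness, take a strong witness $(a,T,f)$ for the unfolding, and let $P$ be as in Lemma 7.2. Divide $P$ into fewer than $2^{q+1}$ *chains*. A chain starts at the root or at a child of a fork, and it ends at the next fork or leaf. Each ∧-node left by a chain has exactly one bad child, and the chain follows that child.

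Cut a chain greedily into pieces. Take alternately

- a longest piece, possibly of length zero, all of whose side conjuncts are ideals, and
- a longest piece that is not split.

Let $u_1,u_2,\dots$ be the nodes at which the pieces of the first kind stop before the end of the chain. Each $u_i$ is an ∧-node whose side conjunct is not an ideal.

If the piece starting at $u_i$ stops before the end of the chain, then the next edge leaves an ∨-node and makes the path from $u_i$ split. That edge has no side conjunct, so it belongs to the following piece. Therefore the path from $u_i$ to $u_{i+1}$ is split.

If $u_i$ and $u_j$, with $i<j$, had the same sort, then $(u_i,u_j)$ would be a split slot met by $T$ whose side is not an ideal. So there are at most $q$ nodes $u_i$, and at most $2q+1$ pieces.

Traverse the pieces of the first kind by Skip and those of the second kind by Walk. Finish each chain by Fork or Close, using the values of $a$. This respects the bound on the number of moves, and $a$ satisfies the resulting store. ∎

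### 7.2 Inserting Constraints at Slots

We now show how to attach constraints to slots while staying in $L(G)$ and keeping the size polynomial.

Fix a parsed $\varphi\in L(G)$. An *insertion* is a pair $(s,\eta)$, where $s$ is a slot of $\varphi$ and one of the following holds:

- $\eta=\sigma_s[\bar z]$, in which case the insertion is *plain*;
- $s$ is split and $\eta=\sigma_s[\bar z_1]\vee\dots\vee\sigma_s[\bar z_p]$.

Let $J$ be a set of insertions. An assignment *$J$-satisfies* a certificate $T$ if it satisfies $T$ and every $\theta$ such that $(s,\theta)\in J$ and $T$ meets $s$.

**Lemma 7.5.** *Fix $\varphi$, a certificate $T_0$, and a finite set $J$ of plain insertions. Given a list $I$ of insertions whose slots are met by $T_0$, one can construct in polynomial time a DAG $\Psi$, with unfolding in $L(G)$, such that the following hold for every assignment $h$.*

*(a) If $h$ $J$-satisfies some certificate and satisfies all formulas of $I$, then $h\models\Psi$.*

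*(b) If $h\models\Psi$, then $h$ $J$-satisfies some certificate.*

*(c) If $h\models\Psi$ and $h\not\models\eta$, where $(s,\eta)\in I$, then $h$ $J$-satisfies some certificate that does not meet $s$.*

*If all insertions of $I$ are plain, then $\Psi$ can be constructed as a tree in polynomial time.*

*Proof.* Call $t$ an *∧-neighbour* of $w$ if $t$ is off the path from the root to $w$ and its parent is an ∧-node that is a proper ancestor of $w$. Define *∨-neighbours* likewise.

For each $S\subseteq J$ and each node $w$, we define formulas $\Phi_S(w)$ and $\Psi_S(w)$ of the sort of $w$. The set $S$ records the members of $J$ already placed higher up. The definition proceeds by decreasing $|S|$. For fixed $S$, we first define all $\Phi_S(w)$ bottom-up, and then all $\Psi_S(w)$ bottom-up. All inductions below follow this order. Whenever we imitate an ∧-node, we order the two conjuncts as its rule requires.

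**Gadgets.** Fix $S$ and a slot $s=(u,v)$ with path $u=w_0,\dots,w_\ell=v$. Let $i\le j$, and let $X$ have the sort of $w_j$. Define $C_{i,j}[X]$ from $\varphi_{w_i}$ by putting $X$ in place of $\varphi_{w_j}$, and $\Phi_S(t)$ in place of $\varphi_t$ for each sibling $t$ of $w_{i+1},\dots,w_j$. The result has the sort of $w_i$.

Let $X$ and $Y$ have the sort of $v$. For a plain insertion $(s,\theta)$, put

$$\Delta_\theta[X]=\theta\wedge C_{1,\ell}[X].$$

If $s$ is split, choose $w_i$ and $w_j$ with the same ∨-rule such that $w_{i+1}$ is a left child and $w_{j+1}$ is a right child. Put

$$M[X,Y]=C_{0,i}\big[\,C_{i+1,\ell}[X]\vee C_{j+1,\ell}[Y]\,\big].$$

For $\eta=\theta_1\vee\dots\vee\theta_p$, let $\Delta_\eta[X]$ be the result of combining $\Delta_{\theta_1}[X],\dots,\Delta_{\theta_p}[X]$ by $p-1$ applications of $M$, with $X$ shared.

All gadgets have the sort of $u$, which is also that of $v$. For both kinds of insertion, the definitions give:

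- **(G1)** If $\Phi_S(t)$ is true for all ∧-neighbours $t$ of $v$, and both $\eta$ and $X$ are true, then $\Delta_\eta[X]$ is true.
- **(G2)** If $\Phi_S(t)$ is false for all ∨-neighbours $t$ of $v$, and $\eta$ or $X$ is false, then $\Delta_\eta[X]$ is false.

**Construction.** There are two cases.

*Case 1: some $(s,\theta)\in J\setminus S$ has bottom $w$.* Take the first such insertion in a fixed order. Write $s=(u,w)$, and let $u'$ be the child of $u$ on the path to $w$. Put

$$\Phi_S(w)=\Psi_S(w)=\theta\wedge\Psi_{S\cup\{(s,\theta)\}}(u').$$

This has the sort of $u$, and hence of $w$.

*Case 2: otherwise.* If $w$ is an atom, put $\Phi_S(w)=X=\varphi_w$. If $w$ has connective $\circ$ and children $w',w''$, put

$$\Phi_S(w)=\Phi_S(w')\circ\Phi_S(w''),\qquad X=\Psi_S(w')\circ\Psi_S(w'').$$

Obtain $\Psi_S(w)$ by wrapping $X$ successively in the gadgets of all insertions of $I$ with bottom $w$.

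The output is $\Psi=\Psi_\emptyset(\mathrm{root})$.

**Size.** The number of pairs $(S,w)$ is constant, so the DAG has $O(|I|+1)$ gates. A plain gadget uses its argument once. Suppose that all insertions are plain and that $m\ge1$ bounds the tree sizes for all proper supersets of $S$. Then each $\Phi_S(w)$ has tree size $O(m)$, and each $\Psi_S(w)$ has tree size $O(m(|I|+1))$. Hence $\Psi$ has tree size $O((|I|+1)^{|J|+1})$.

**Proof of (a).** Let $h$ $J$-satisfy $T$. We show that $\Phi_S(w)$ and $\Psi_S(w)$ are true for all $S$ and all $w\in T$.

In Case 1, $T$ meets $s$, so $\theta$ is true. Also $u'\in T$, so the induction hypothesis applies.

In Case 2, $\Phi_S(w)$ and $X$ are true by induction and Definition 2.3. The ∧-neighbours of $w$ lie in $T$, so (G1) applies to each gadget.

**Proof of (b) and (c).** For (c), let $v^*$ be the bottom of the slot of the given false insertion. For (b) there is no $v^*$, and all references to it are to be ignored.

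Call a node *blocked* if it is $v^*$ or the bottom of an insertion of $J$ whose formula is false under $h$. Evaluate $\varphi$ under $h$, forcing the blocked nodes to be false. If the root is true, then $h$ satisfies a certificate without blocked nodes, which is the required conclusion. So assume that the root is false. We show that $h\not\models\Psi$.

Let $Z$ be the set of nodes $w$ such that $w$ and all its ancestors are false in this evaluation, and no proper ancestor of $w$ is blocked. Then $Z$ contains the root, and it is closed under parents and under ∨-neighbours. An unblocked node of $Z$ is a false atom, an ∨-node with both children in $Z$, or an ∧-node with a child in $Z$.

*Claim. Suppose that $h$ satisfies all formulas of $S$, and let $w\in Z$. Then $\Psi_S(w)$ is false. Moreover, $\Phi_S(w)$ is false unless $v^*$ lies in the subtree rooted at $w$.*

In Case 1, we are done if $\theta$ is false. Otherwise the induction hypothesis applies to $S\cup\{(s,\theta)\}$ and $u'\in Z$.

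In Case 2, all insertions of $J$ with bottom $w$ belong to $S$ and so are true. Thus $w$ is blocked only if $w=v^*$. If $w\ne v^*$, the description of the unblocked nodes and the induction hypothesis show that $X$ is false. They also give the statement about $\Phi_S(w)$, which is vacuous when $w=v^*$.

It remains to consider the gadgets at $w$. If there are any, then $w\in T_0$. An ∨-neighbour $t$ of $w$ then lies outside $T_0$, so its subtree does not contain $v^*\in T_0$. Since $t\in Z$, the formula $\Phi_S(t)$ is false. Hence (G2) applies to every gadget at $w$.

If $w\ne v^*$, the falsity of $X$ propagates through all the gadgets. If $w=v^*$, the gadget of the false insertion is false, and falsity propagates from there. This proves the claim.

The claim for $S=\emptyset$ and the root gives $h\not\models\Psi$. ∎

### 7.3 NP-Completeness

**Proposition 7.6.** *If $G$ is not tame, then $\mathrm{SAT}(G)$ is NP-hard. If $G$ is not strongly tame, then $\mathrm{DAGSAT}(G)$ is NP-hard.*

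*Proof.* We treat both statements together. Fix a satisfiable parsed $\varphi\in L(G)$ with no witness or, in the DAG case, with no strong witness. Let $V$ be its set of variables.

**Choosing a template.** For each $a:V\to D$ and each certificate $T$ satisfied by $a$, define a structure $\mathbb A(a,T)$ on $D$ with the following relations:

- $U_x=\{a(x)\}$, for each $x\in V$;
- $R_s$, for each slot $s$, equal to $\mathrm{Rel}(\sigma_s)$ if $T$ meets $s$, and to the full relation of the same arity otherwise;
- in the DAG case only, $R_s^*$ for each split slot $s$, consisting of the concatenations $t_1\cdots t_p$ in which at least one $t_i$ lies in $R_s$.

These structures have a common finite signature. None has a cyclic $p$-ary polymorphism $f$, since $(a,T,f)$ would be a witness. In the DAG case it would be a strong witness, by Corollary 5.2(3). By Theorem 3.2(2), each of them has an NP-complete CSP.

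The family is finite and non-empty. Choose $\mathbb A_0=\mathbb A(a_0,T_0)$ maximal in the homomorphism preorder, so that $\mathbb A_0\to\mathbb A(a,T)$ implies $\mathbb A(a,T)\to\mathbb A_0$. Let $\mathbb B$ be a core of $\mathbb A_0$, with domain $B$. The relations $U_x$ force $a_0(V)\subseteq B$.

Call a slot $s$ *active* if $R_s^{\mathbb B}$ is not the full relation on $B$. Every active slot is met by $T_0$.

**Disabling the bypasses.** Introduce a new variable $y_b$ for each $b\in B$, and put

$$J=\{(s,\ \sigma_s[y_{b_1},\dots,y_{b_r}]):\ s\text{ is a slot of }\varphi,\ \ (b_1,\dots,b_r)\in R_s^{\mathbb B}\}.$$

At a slot not met by $T_0$, this inserts all tuples over $B$, whether or not they lie in $\mathrm{Rel}(\sigma_s)$.

*Claim. Suppose that $h(x)=h(y_{a_0(x)})$ for all $x\in V$, and that $h$ $J$-satisfies $T$. Then $\mathbb A(h|_V,T)\to\mathbb B$, and $T$ meets every active slot.*

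Write $\mathbb A=\mathbb A(h|_V,T)$ and $e(b)=h(y_b)$. The map $e$ is a homomorphism from $\mathbb B$ to $\mathbb A$:

- It respects $U_x$ by the assumed equalities.
- It respects $R_s$ by the choice of $J$ if $T$ meets $s$, and trivially otherwise.
- It respects $R_s^*$ because it respects $R_s$.

Hence $\mathbb A_0\to\mathbb A$. By maximality, there is a homomorphism $g$ from $\mathbb A$ to $\mathbb B$. Since $g\circ e$ is an endomorphism of a core, $g$ is surjective. If $T$ does not meet $s$, then $R_s^{\mathbb A}$ is full, and surjectivity makes $R_s^{\mathbb B}$ full. This proves the claim.

**The reduction.** Take an instance of $\mathrm{CSP}(\mathbb B)$ on fresh variables. Delete its constraints $R_s$ and $R_s^*$ with $s$ inactive, since they always hold in $\mathbb B$. Each remaining constraint $R_s(\bar z)$ or $R_s^*(\bar z_1,\dots,\bar z_p)$ defines an insertion at a slot met by $T_0$. Let $I$ be the list of these insertions. In the tree case they are all plain.

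Construct $\Psi$ by Lemma 7.5. Then identify each $x\in V$ with $y_{a_0(x)}$ and with every $z$ such that $U_x(z)$ is a constraint. This does not change the shape. The models of the result correspond to the models of $\Psi$ that respect the identifications.

Suppose that the instance has a solution in $\mathbb B$. Extend it by $a_0$ on $V$ and by $y_b\mapsto b$. This assignment respects the identifications, $J$-satisfies $T_0$, and satisfies all formulas of $I$. By Lemma 7.5(a), it satisfies $\Psi$.

Conversely, let $h\models\Psi$ respect the identifications. By Lemma 7.5(b), $h$ $J$-satisfies some certificate $T$. By the claim, every certificate that $h$ $J$-satisfies meets all active slots. So Lemma 7.5(c) shows that $h$ satisfies all formulas of $I$. Hence $h$ solves the remaining constraints of the instance in $\mathbb A(h|_V,T)$. Composing with the homomorphism of the claim gives a solution in $\mathbb B$. ∎

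Propositions 7.3, 7.4 and 7.6 prove Theorems 4.4 and 4.5.

## 8 Related and Future Work

□ **Polynomial NC classes.** The closest work is that of Imaz [12, 13, 14], which supplies grammar (1) and the question answered here. Those papers establish individual classes. Classes such as renamable Horn depend on which occurrences share a variable, and our theorems do not address their recognition.

□ **Dichotomy theorems.** The theorems of [5, 19, 21] classify conjunctions of constraints. Lewis [16] classified propositional satisfiability by the set of connectives, with free nesting. Bodirsky, Hermann and Richoux [2] treated freely nested existential positive formulas over a fixed structure. Chen [8] studied classes of existential positive sentences when the structure is part of the input. We know of no earlier classification for arbitrary regular restrictions on nesting. Passing to a maximal structure and its core is a standard device in constraint satisfaction.

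□ **Disjunctive constraints.** Cohen, Jeavons, Jonsson and Koubarakis [10], and Broxvall, Jonsson and Renz [4], studied when conjunctions of disjunctions of constraints are tractable, including over infinite domains. Our ideals play a role similar to that of their independence property. Extending tameness to infinite domains remains open.

□ **Succinct constraints and automata.** Chen and Grohe [9] considered succinctly specified relations. Bulatov, Gong, Khoussainov and Wang [6] let an automaton describe the tuples of each constraint in a conjunction, and they proved a Boolean dichotomy. Our grammars describe syntax trees instead. Mathur, Mestel and Viswanathan [17] also use regular sets of formulas, to study the decidability of entire first-order theories.

□ **Other connectives.** The proof of Proposition 4.11 follows an idea of Brakensiek, Gopi and Guruswami [3]. They related satisfiability under a global modular constraint to sparse polynomial representations of Boolean functions. We do not know exactly which sets of connectives admit a dichotomy.

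□ **Deciding tameness.** Theorem 4.6 gives decidability only. The exact complexity is open.

## 9 Conclusions

Over a finite domain, every class of ∧/∨-formulas whose shapes are generated by a regular grammar has a polynomial or an NP-complete satisfiability problem. This holds for trees and for DAGs, with two different decidable criteria, and it yields a corresponding classification for the inconsistency degree.

All tame classes are solved by one method: branch along boundedly many paths, then solve a tractable constraint problem. For propositional trees, what remains after branching is Horn-NC, dual Horn-NC or Krom-NC, unless a constant assignment already works.

## 10 Proofs of Section 4

**Proof of Theorem 4.6.** Suppose that a parsed $\varphi$ has a model $a$ but no witness. Replace each variable $x$ by $y_{a(x)}$. The resulting formula is satisfiable and has the same slots. A witness $(a',T,f)$ for it would give the witness $(x\mapsto a'(y_{a(x)}),T,f)$ for $\varphi$. The same holds for strong witnesses.

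It therefore suffices to search for a counterexample with variables in $\{y_d:d\in D\}$. Such parsed formulas are trees over a finite alphabet, and there are finitely many choices of $a$ and $f$.

Correct parsing, certificates, slots and split paths are definable in monadic second-order logic. By Lemma 5.1, the profiles for each $f$ are computed by a finite bottom-up automaton, so they are definable too. We can thus write a sentence saying that the tree is a satisfiable parsed formula of $L(G)$ without a (strong) witness. Satisfiability of monadic second-order sentences over finite trees is decidable [20]. ∎

**Proof of Theorem 4.7.** Horn-NC, dual Horn-NC and Krom-NC formulas distribute to Horn, dual Horn and 2-CNF formulas. They are therefore preserved by ternary minimum, maximum and majority, respectively. If the condition holds, try the two constant assignments and apply Lemma 7.1 to all $2^q$-branches of these three kinds. This decides $\mathrm{SAT}(G)$ in polynomial time.

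By Theorem 4.4, it remains to show that tameness implies the condition. Let $\varphi$ be satisfiable with no constant model, and take a witness $(a,T,f)$. Then $f$ fixes 0 and 1. A cyclic ternary Boolean operation is symmetric, so $f$ is minimum, maximum, majority or $x\oplus y\oplus z$.

Such an $f$ preserves literals. By Lemma 7.2 and Corollary 5.2, it preserves the satisfiable formula $\chi=\varphi|P$ for some $2^q$-branch $P$.

Rename the variable occurrences of $\chi$ apart, and distribute it to clausal form. Each clause $C$ arises from $\chi$ by making all literals outside $C$ true, as an induction on $\chi$ shows. Since $f$ fixes both constants, it preserves $C$. For the four operations, respectively, this forces $C$ to have at most one positive literal, at most one negative literal, at most two literals, or only one literal.

If some disjunction in $\chi$ had a positive literal in each of its two children, then some clause would have two positive literals. The dual statement holds for negative literals. If one ∨-node lay below another, then some clause would have at least three literals. Hence $\chi$ is Horn-NC, dual Horn-NC or Krom-NC. ∎

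**Proof of Theorem 4.9.** Take a finite automaton for $W$ with one initial state. Delete the transitions on sorts that generate no formula. Then delete the transitions into states from which no final state is reachable.

Form $G'$ by adding the states to $G$ as new sorts, with the initial state as start sort. For each transition $r\xrightarrow{A}r'$, add the rule $r\to A\wedge r'$. Also add $r\to\omega$ for every rule $A\to\omega$ of $G$. Then $L(G')$ consists of the right-nested conjunctions of the non-empty prefixes of bases in $\mathcal B(G,W)$.

Every non-empty cut of a base is such a prefix. If $G'$ is tame, then $\mathrm{Inc}$ is found by at most $m$ polynomial-time satisfiability tests.

Otherwise $\mathrm{SAT}(G')$ is NP-complete. Parse an instance as a prefix $\varphi_1,\dots,\varphi_j$, and give these formulas weight 1. Complete the list along a shortest path to a final state, using one fixed formula for each sort, with weight $1/2$. The resulting base is in $\mathcal B(G,W)$, and its inconsistency degree is 1 iff the instance is unsatisfiable. Membership in coNP is clear.

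The argument for DAGs is the same, using Theorem 4.5. ∎

**Proof of Proposition 4.10.** With $\ell$ standing for any literal, take the grammar

$$A::=\ell\mid A\wedge A,\qquad A_0::=\ell\mid A\wedge A\mid A_0\vee A_0,\qquad A_{i+1}::=A_i\wedge A_i\quad(0\le i<q-2),$$

with start sort $A_{q-2}$. It has $q$ sorts and generates conjunctions of $k=2^{q-2}$ formulas in disjunctive normal form. Every side is a conjunction of literals, so $\min$ provides witnesses and the grammar is tame.

Divide the $m$ clauses of a 3-CNF evenly into $k$ groups, and distribute each group. This produces an equivalent formula of the class, in time and size $3^{m/k}m^{O(1)}$.

Put $c=\delta/8$, and let $q$ be large enough that $c2^q\ge1$. An $O(n^{c2^q})$ algorithm would decide 3-SAT in time $3^{\delta m/2}m^{O(1)}=O(2^{\delta m})$, contradicting ETH. ∎

**Proof of Proposition 4.11.** We use the identity

$$c_1\wedge\dots\wedge c_k=\bigoplus_{\emptyset\ne K\subseteq[k]}\ \bigvee_{j\in K}c_j. \tag{2}$$

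Indeed, if exactly $i$ of the $c_j$ are true, then $2^k-2^{k-i}$ terms on the right are true. This number is odd iff $i=k$.

As functions of $c_1,\dots,c_k$, the terms are linearly independent over $\mathbb F_2$. This is because their multilinear polynomials have the distinct leading monomials $\prod_{j\in K}c_j$.

*Upper bound.* Take a model whose set $Z$ of true variables is minimal under inclusion. Then $Z\neq\emptyset$. Every subset of $Z$ satisfies $\chi$. So, with the variables outside $Z$ set to 0, the parity $C_1\oplus\dots\oplus C_r$ computes the conjunction of the variables in $Z$.

Each $C_i$ restricts to 0 or to a disjunction over a non-empty subset of $Z$. By (2) and linear independence, $r\ge2^{|Z|}-1$. It therefore suffices to try all sets of at most $\log_2(r+1)$ true variables.

*Lower bound.* Divide the $m$ clauses of a 3-CNF into $k=\lceil\sqrt m\,\rceil$ non-empty groups of at most $k$ clauses. For each group, introduce one variable for each way of choosing a literal from each of its clauses. Let $c_j$ be the disjunction of the variables of group $j$.

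Let $\chi$ contain $\neg z\vee\neg z'$ whenever the choices $z$ and $z'$, possibly equal, contain complementary literals. Then $\chi\wedge c_1\wedge\dots\wedge c_k$ is satisfiable iff the 3-CNF is.

By (2), this formula is equivalent to a member of the class of size $2^{O(\sqrt m)}$, which can be built within the same time bound. An $n^{o(\log n)}$ algorithm would therefore decide 3-SAT in time $2^{o(m)}$, contradicting ETH.

Finally, NP-completeness and the upper bound would together put 3-SAT in quasi-polynomial time, again contradicting ETH. ∎
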